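# Solvability on Segments Suffices for Coercive Mixed Generalized Complementarity Problems under the Brézis–Nirenberg–Stampacchia Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mohapatra, Sahu and Pany solved coercive mixed generalized complementarity problems in Hausdorff topological vector spaces, assuming Brézis pseudomonotonicity and upper semicontinuity on all polytopes. We replace the first assumption by the weaker closedness condition of Brézis, Nirenberg and Stampacchia, and the second by solvability of the associated variational inequality on line segments. For bifunctions that are convex in the second variable, vanish on the diagonal and satisfy this closedness condition, solvability on segments is necessary and sufficient for solvability on all nonempty compact convex subsets. The method also reduces the finite-dimensional semicontinuity in the Brézis–Nirenberg–Stampacchia theorem to semicontinuity on segments. In reflexive Banach spaces, coercivity can be replaced by strong copositivity, or by copositivity together with recession conditions.

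**Keywords:** complementarity problem; equilibrium problem; Brézis pseudomonotonicity; hemicontinuity; copositive mapping; recession set

**MSC:** 47H04; 47H10; 47J20; 90C33

## 1. Introduction

Complementarity theory began with Lemke's work on bimatrix games [1]. Karamardian [2] carried it to locally convex spaces, and Saigal [3] to multivalued mappings. Sahu, Chadli, Mohapatra and Pani [4] treated multivalued mappings that are pseudomonotone in the sense of Brézis [5]. Mohapatra, Sahu and Pany [6] added a monotone bifunction. Their basic existence result is [6, Theorem 2], from which they derive their results in Banach spaces.

Such theorems are proved by solving the problem on polytopes and passing to a limit. Pseudomonotonicity serves the second step. Brézis, Nirenberg and Stampacchia [7] found a weaker closedness condition that is enough for that step, and Inoan and Kolumbán [8] studied its multivalued form. For the first step, these papers assume semicontinuity on subsets of every finite dimension; see also [9].

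This semicontinuity has been relaxed in two ways. Under monotonicity or quasimonotonicity, Minty's argument and its refinements need information only along segments [10,11]. Without such a property, one can use transfer continuity [12], closedness of certain sign sets [13], local selections [14] or local preservation of direction [15]. These conditions still control the mapping on full neighbourhoods in every dimension. Other recent existence results concern affine mappings [16] or completely continuous fields [17].

We show that, under the closedness condition of [7], dimension one decides all dimensions. If the variational inequality is solvable on every segment, then it is solvable on every nonempty compact convex set (Theorem 1). With the coercivity assumption of [6], the complementarity problem then has a nonempty compact solution set (Theorem 2). No monotonicity and no further continuity are assumed. Theorem 2 contains [6, Theorem 2], and Theorem 3 strengthens the theorem of [7] itself. Example 1 gives an admissible mapping that is not quasimonotone and reverses its direction arbitrarily near a nonsolution, so that the relaxations above do not apply.

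Since continuous selections need not exist, the proof cannot use the Fan–Browder theorem [18]. We select chains instead of points, in the spirit of homological selection theorems [19], and assemble them by the double complex argument familiar from Weil [20]. The main task is to show that certain local multiplicities vanish. We do this by a dimension count and a Baire category argument modelled on the proof of the Looman–Menchoff theorem [21].

Section 2 fixes the setting. Section 3 contains the main results and examples. Section 4 treats problems without a coercivity assumption in reflexive Banach spaces, and Section 5 discusses the scope of the results.

## 2. Preliminaries

Let $X$ be a real Hausdorff topological vector space and $K\subset X$ a nonempty closed convex cone. Let $Y$ be a real vector space, paired with $X$ by a bilinear form that separates the points of $Y$, and give $Y$ the topology $\sigma(Y,X)$. The data $F:K\to2^Y$ and $\Phi:K\times K\to\mathbb R$ always satisfy:

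**(H)** For each $x\in K$, the set $F(x)$ is nonempty, convex and compact, $\Phi(x,\cdot)$ is convex, and $\Phi(x,\lambda x)=0$ for all $\lambda>0$.

**Definition 1** ([6]). The *mixed generalized complementarity problem* (MGCP) asks for $x\in K$ and $\varpi\in F(x)$ with
$$\langle x,\varpi\rangle=0,\qquad \langle y,\varpi\rangle+\Phi(x,y)\ge0\quad\text{for all }y\in K.$$

Write $\sigma_{F(x)}(z)=\max_{\varpi\in F(x)}\langle z,\varpi\rangle$. The bifunction associated with the MGCP is
$$G(x,y)=\sigma_{F(x)}(y-x)+\Phi(x,y).\tag{1}$$

**Definition 2** ([4,5]). $F$ is *B-pseudomonotone* if, for every net $x_\alpha\to x$ in a compact subset of $K$ with $\liminf\sigma_{F(x_\alpha)}(x-x_\alpha)\ge0$, we have
$$\limsup\sigma_{F(x_\alpha)}(z-x_\alpha)\le\sigma_{F(x)}(z-x)\quad\text{for all }z\in K.$$

**Definition 3.** Let $G:K\times K\to\mathbb R$ be any bifunction. For $Q\subset K$, the problem $\mathrm{EP}(Q)$ asks for $x\in Q$ with $G(x,y)\ge0$ for all $y\in Q$. We use the following conditions.

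- **(A)** $G(x,x)=0$ and $G(x,\cdot)$ is convex for every $x\in K$.
- **(B)** If $x_\alpha\to x$ in a compact subset of $K$, $y\in K$, and $G(x_\alpha,z)\ge0$ for all $\alpha$ and all $z\in[x,y]$, then $G(x,y)\ge0$.
- **(C)** There are a compact set $D\subset K$ and a nonempty compact convex set $C\subset K$ such that each $x\in K\setminus D$ satisfies $G(x,y)<0$ for some $y\in C$.
- **(S)** $\mathrm{EP}([a,b])$ has a solution for all $a,b\in K$.

Condition (B) is the closedness condition of [7], restricted to compact sets. The bifunction (1) satisfies (A) by (H).

**Lemma 1** ([10]). *Let $Z$ be compact and convex, and let $g:Z\times K\to\mathbb R$ be concave and upper semicontinuous in the first variable and convex in the second. If $\max_{\xi\in Z}g(\xi,y)\ge0$ for every $y$, then some $\xi\in Z$ satisfies $g(\xi,y)\ge0$ for every $y$.*

A *polyhedral $m$-chain* in $\mathbb R^n$ is a finite integer combination of oriented affine $m$-simplices, regarded as a current, that is, as a functional on smooth $m$-forms. Its support, written $\operatorname{spt}$, is taken after cancellation. We use Stokes' formula for products of chains and two standard facts [22, Section 4.1].

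- An $m$-chain lying in an affine subspace of dimension less than $m$ is zero.
- An $m$-chain lying in an oriented $m$-dimensional affine subspace $M$ is integration against an integer-valued *multiplicity* function. If its boundary vanishes in an open ball $U$, the multiplicity is almost everywhere constant on $U\cap M$.

## 3. Mixed Generalized Complementarity Problems in Topological Spaces

We begin with the usual reduction; compare [6, Theorem 1].

**Proposition 1.** *With $G$ given by (1), a point solves the MGCP if and only if it solves $\mathrm{EP}(K)$.*

**Proof.** If $x$ solves $\mathrm{EP}(K)$, Lemma 1 gives $\varpi\in F(x)$ with $\langle y-x,\varpi\rangle+\Phi(x,y)\ge0$ for all $y\in K$. Taking $y=2x$ and $y=x/2$ gives $\langle x,\varpi\rangle=0$. The converse is immediate. □

Let $Q$ be a polytope and $P:Q\to2^Q$. The following two properties will replace the open lower sections of the Fan–Browder theorem.

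- **(P1)** If $a\in P(x)$, then $P(x')\cap[x,a]\ne\emptyset$ for all $x'\in Q$ near $x$.
- **(P2)** Let $M$ be the affine hull of a subset of $Q$, let $\Omega$ be convex and relatively open in $Q\cap M$, and let $\mu:\Omega\to\mathbb Z$. Suppose that each $x\in\Omega$ has a nonempty finite set $\Sigma_x\subset P(x)\cap M$ such that $\mu(x')=\mu(x)$ for all $x'\in\Omega$ near $x$ with $\Sigma_x\subset P(x')$. Then $\mu$ is constant.

**Lemma 2.** *If $P$ has nonempty convex values and satisfies (P1) and (P2), then $x\in P(x)$ for some $x\in Q$.*

**Proof.** Suppose that $x\notin P(x)$ for all $x$. Then $Q$ is not a point, and we regard it as a subset of $\mathbb R^n$, $n\ge1$, with nonempty interior.

An *arrow* is a pair $p=(x_p,a_p)$ with $x_p\in Q$ and $a_p\in P(x_p)$. For $m\ge0$, let $\mathcal C_m$ be the free abelian group on the $(m+1)$-tuples of arrows. Put $\mathcal C_{-1}=\mathbb Z$, and use the alternating boundary operator, with $\partial(p)=1$.

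For $c\in\mathcal C_m$, $m\ge0$, let $E(c)$ be the set of arrows occurring in $c$. Let $M(c)$ be the affine hull of all $x_p$ and $a_p$ with $p\in E(c)$. Define the convex sets
$$T(c)=\prod_{p\in E(c)}[x_p,a_p],\qquad T(c,x)=\{b\in T(c):b_p\in P(x)\text{ for all }p\}.$$
For $b\in T(c)$, define polyhedral chains $[c]$, $[c]_b$ and $\Pi_bc$ by replacing each tuple $(p_0,\dots,p_m)$ in $c$ with, respectively,
$$[a_{p_0},\dots,a_{p_m}],\qquad[b_{p_0},\dots,b_{p_m}],\qquad\sum_{i=0}^m(-1)^i[a_{p_0},\dots,a_{p_i},b_{p_i},\dots,b_{p_m}].$$
All three lie in $M(c)$. With $\Pi_b=0$ on $\mathcal C_{-1}$, the standard prism identity reads
$$\partial\Pi_bc=[c]_b-[c]-\Pi_b\partial c.\tag{2}$$

Call $c$ *safe at $x$* if $T(c,x)\neq\emptyset$, $x\notin\operatorname{spt}[c]$, and the following holds:

$(*)$ For each $b\in T(c,x)$ there is an open ball about $x$ in which $\Pi_{b'}c$ vanishes for all $b'\in T(c)$ near $b$.

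Elements of $\mathcal C_{-1}$ count as safe everywhere. Sums and differences of chains safe at $x$ are safe at $x$. Indeed, if some arrows cancel, the coordinates $b_p$ for those arrows can be fixed arbitrarily in $[x_p,a_p]\cap P(x)$. "Safe near $x$" means safe at every point of a neighbourhood of $x$ in $Q$.

We proceed in three steps.

**(a) A criterion for safety.** *Let $c\in\mathcal C_m$, $m\ge0$, with $\dim M(c)\le m+1$, and let $x_0\in Q$. Then $c$ is safe near $x_0$, provided that:*

1. *$\partial c$ is safe near $x_0$;*
2. *$T(c,x)\neq\emptyset$ for $x$ near $x_0$;*
3. *$x_0\notin\operatorname{spt}[c]$;*
4. *$\Pi_bc=0$ for some $b\in T(c,x_0)$.*

Choose a convex, relatively open neighbourhood $V$ of $x_0$ in $Q$ that misses $\operatorname{spt}[c]$ and on which 1 and 2 hold. Only $(*)$ remains to be proved. Put $M=M(c)$. Property $(*)$ is trivial if $\dim M\le m$, and also at points outside $M$. So we may assume that $\dim M=m+1$ and $x_0\in M$. Put $\Omega=V\cap M$.

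Orient $M$, and let $\theta_b$ be the multiplicity of $\Pi_bc$. It is a signed sum of indicator functions of simplices whose vertices depend continuously on $b$. Hence $b\mapsto\theta_b$ is continuous into $L^1(M)$.

Let $x\in\Omega$ and $b\in T(c,x)$. The chain $[c]_b$ lies in the convex hull of the $b_p$. This is a compact subset of $P(x)$, so it misses $x$. By (2) and the safety of $\partial c$, there are an open ball $U$ about $x$ and a convex neighbourhood $W$ of $b$ in $T(c)$ such that $\partial\Pi_{b'}c$ vanishes in $U$ for all $b'\in W$.

Thus $\theta_{b'}$ equals an integer constant almost everywhere on $U\cap M$. By continuity, this integer is the same for all $b'\in W$. Denote it by $\mu(x,b)$. It is locally constant in $b$ on the convex set $T(c,x)$, so it depends only on $x$, and we write $\mu(x)$.

If $x'\in\Omega\cap U$ and all $b_p$ belong to $P(x')$, then $b\in T(c,x')$, and therefore $\mu(x')=\mu(x)$. By (P2), $\mu$ is constant. Assumption 4 gives $\mu(x_0)=0$. Hence $\theta_{b'}=0$ almost everywhere on $U\cap M$ for all $b'\in W$, which proves $(*)$.

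**(b) An exact complex at each point.** Put $\mathcal G_{-1}(x)=\mathbb Z$. For $m\ge0$, let $\mathcal G_m(x)$ be generated by the chains $c\in\mathcal C_m$ such that
$$\dim M(c)\le m+1,\qquad c\text{ is safe near }x,\qquad\partial c\in\mathcal G_{m-1}(x).$$
These groups form a subcomplex, and all their elements are safe near $x$. By induction on $m$, the set $\{x:c\in\mathcal G_m(x)\}$ is open in $Q$ for every $c$.

*We claim that every cycle in $\mathcal G_m(x)$, $m\ge-1$, is the boundary of an element of $\mathcal G_{m+1}(x)$.*

First, every tuple whose arrows all start at $x$ belongs to $\mathcal G_m(x)$. This follows from (a) by induction on $m$. Assumption 2 comes from (P1), assumption 3 from the convexity of $P(x)$, and assumption 4 holds with $b_p=a_p$.

Next, for each arrow $p$ with $[x_p,a_p]\cap P(x)\ne\emptyset$, choose $b_p$ in this intersection, taking $b_p=a_p$ when $x_p=x$. Put $\tau p=(x,b_p)$ and
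$$H(p_0,\dots,p_m)=\sum_{i=0}^m(-1)^i(p_0,\dots,p_i,\tau p_i,\dots,\tau p_m),$$
with $H=0$ on $\mathcal C_{-1}$. Both maps extend linearly to $\mathcal G_m(x)$, and $\partial Hc=\tau c-c-H\partial c$ for $m\ge0$.

We show by induction that $H\mathcal G_m(x)\subset\mathcal G_{m+1}(x)$. Let $c$ be one of the generators of $\mathcal G_m(x)$, and put $d=Hc$. The last identity and the induction hypothesis give $\partial d\in\mathcal G_m(x)$. The space $M(d)$ lies in the affine hull of $M(c)\cup\{x\}$, so its dimension is at most $m+2$. The other assumptions of (a) hold for $d$ at $x$:

- Assumption 2 follows from the safety of $c$ and from (P1).
- Assumption 3 holds because $[d]=\Pi_bc$ and $c$ is safe at $x$.
- Assumption 4 holds because the $(m+2)$-chain $\Pi_bd$ has all its vertices in $M(c)$, which has dimension at most $m+1$.

Hence $d\in\mathcal G_{m+1}(x)$.

Now let $z\in\mathcal G_m(x)$ be a cycle, with $m\ge0$. Then $z=\tau z-\partial Hz$. The cycle $\tau z$ is the boundary of the chain obtained by prefixing a fixed arrow starting at $x$ to each of its tuples, and that chain belongs to $\mathcal G_{m+1}(x)$. For $m=-1$, the same arrow has boundary $1$. This proves the claim.

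**(c) The contradiction.** Let $\mathcal D_j$ be the group of polyhedral $j$-chains in $Q$, modulo those supported in $\operatorname{bd}Q$. We construct finite sums
$$W_k=\sum_i c_i\otimes e_i\in\mathcal C_k\otimes\mathcal D_{n-k},\qquad 0\le k\le n,$$
in which each $e_i$ is an oriented simplex, $c_i\in\mathcal G_k(x)$ for all $x\in e_i$, and
$$(\partial\otimes1)W_0=1\otimes Q,\qquad(\partial\otimes1)W_k=(1\otimes\partial)W_{k-1}\quad(k\ge1).\tag{3}$$

Let $R$ be the right-hand side of the equation for $W_k$. Triangulate $Q$ so that every polytope appearing in $R$ is a union of simplices. Then $R=\sum_fz_f\otimes f$, where $f$ runs over the oriented $(n-k)$-simplices not contained in $\operatorname{bd}Q$, and $z_f\in\mathcal G_{k-1}(x)$ for all $x\in f$.

For $k\ge1$, the preceding equation in (3) gives $(\partial\otimes1)R=0$. The simplices $f$ are linearly independent in $\mathcal D_{n-k}$, so each $z_f$ is a cycle. For $k=0$ this is automatic.

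By (b), for each $x\in f$ there is a chain $c$ with $\partial c=z_f$ that belongs to $\mathcal G_k(x')$ for all $x'$ near $x$. By compactness, $f$ can be subdivided into simplices $e$ on each of which a single such $c$ works. The sum of all the resulting terms $c\otimes e$ is $W_k$.

In every term of every $W_k$, the compact sets $\operatorname{spt}[c_i]$ and $e_i$ are disjoint. Fix $o\in\operatorname{int}Q$. For small $\delta>0$, the map
$$h(a,x)=x-(1-\delta)a-\delta o$$
has no zero on any of the sets $\operatorname{spt}[c_i]\times e_i$, nor on $Q\times\operatorname{bd}Q$. Choose a smooth $n$-form $\omega$ of integral $1$, supported in a closed ball about $0$ that misses the images of these sets. Then
$$I(c\otimes e)=\int_{[c]\times e}h^*\omega$$
is well defined on $\mathcal C_k\otimes\mathcal D_{n-k}$, and $I(W_k)=0$. Since $h^*\omega$ is closed, Stokes' formula gives
$$I(\partial c\otimes e)=(-1)^kI(c\otimes\partial e),\qquad c\in\mathcal C_{k+1},\ e\in\mathcal D_{n-k},\tag{4}$$
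where the right-hand side is zero for $k=n$.

Let $\kappa$ prefix a fixed arrow $p_*$ to each tuple, with $\kappa(1)=(p_*)$. Then $\partial\kappa+\kappa\partial$ is the identity. Put $\beta_k=I((\kappa\partial\otimes1)W_k)$ and $\beta_{n+1}=0$. By (3) and (4),
$$0=I(W_k)=I((\partial\kappa\otimes1)W_k)+\beta_k=(-1)^k\beta_{k+1}+\beta_k.$$
Hence $\beta_0=0$. But $\beta_0=I((p_*)\otimes Q)$ is the integral over $Q$ of a translate of $\omega$ supported inside $Q$, so $\beta_0=1$. □

The next lemma derives (P2) from solvability on segments.

**Lemma 3.** *Let $G$ satisfy (A), (B) and (S), and let $Q\subset K$ be a polytope. For $x\in Q$ put*
$$\Delta(x)=\{s(y-x):s>0,\ y\in Q,\ G(x,y)<0\},\qquad P(x)=Q\cap(x+\Delta(x)).$$
*Then $P$ has convex values, has no fixed point, and satisfies (P1) and (P2).*

**Proof.** By (A), $\Delta(x)$ is closed under addition and positive scaling and does not contain $0$. Moreover, $u\in\Delta(x)$ implies $G(x,x+\lambda u)<0$ for all small $\lambda>0$. The first two assertions follow. If $a\in P(x)$, choose $y\in(x,a]$ with $G(x,y)<0$. Condition (B), applied to this $y$, gives (P1). We prove (P2) in three steps.

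**(a) Propagation of directions.** Let $a_1,\dots,a_k\in P(x)$, and put $u_i=a_i-x$. Let $\Gamma\subset\Delta(x)$ consist of the combinations $\sum\lambda_iu_i$ with $\lambda_i\ge0$ not all zero. Let $V$ be a convex neighbourhood of $x$ in $Q$ on which (P1) holds for all the $a_i$. For $x'\in V$ we claim:

1. for each $u\in\Gamma$ there is $s\ge0$ with $x+su-x'\in\Delta(x')$;
2. if $u_i\in\Delta(x')$, then $a_i\in P(x')$;
3. if $x'-x\in\Gamma$, then $\Gamma\subset\Delta(x')$.

By (P1), there are $s_i\in[0,1]$ with $x+s_iu_i-x'\in\Delta(x')$. If some $s_i=0$, take $s=0$ in 1. Otherwise, for $u=\sum\lambda_iu_i$, take the convex combination of these vectors with weights proportional to $\lambda_i/s_i$. This proves 1. Adding $(1-s_i)u_i$ to the $i$th vector proves 2.

For 3, put $v=x'-x$. By 1, each $z\in[x,x']$ has $v\in\Delta(z)$ or $-v\in\Delta(z)$. Also $v\in\Delta(x)$. If $-v\in\Delta(x')$, then $\mathrm{EP}([x,x'])$ has no solution, contrary to (S). Thus $v\in\Delta(x')$. For $u\in\Gamma$, adding $v$ to the vector in 1 gives $su\in\Delta(x')$. Hence $s>0$ and $u\in\Delta(x')$.

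**(b) Constancy in the relative interior.** Let $M,\Omega,\mu,\Sigma_x$ be as in (P2). Put $L=M-M$ and $\Omega_0=\Omega\cap\operatorname{ri}(Q\cap M)$. Fix a Euclidean norm on $L$ and a countable dense subset of $L$. Balls in this step are open balls of $M$.

For $x\in\Omega_0$, the set $\Delta(x)\cap L$ is open in $L$, since $G(x,\cdot)$ is continuous on $\operatorname{ri}(Q\cap M)$. We can therefore choose finitely many vectors of the countable set that generate, as in (a), a cone $\Gamma_x\subset\Delta(x)$ whose interior $\Gamma_x^\circ$ contains $\Sigma_x-x$.

Apply (a) to the points of $\Sigma_x$ together with the points $x+\lambda u$, where $u$ runs over these generators and $\lambda>0$ is small. We obtain a rational $r_x>0$ such that every $x'\in M$ with $|x'-x|<r_x$ lies in $\Omega_0$ and satisfies
$$\text{for each }u\in\Gamma_x\text{ there is }s\ge0\text{ with }x+su-x'\in\Delta(x'),\tag{5}$$
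$$\Sigma_x-x\subset\Delta(x')\ \Longrightarrow\ \mu(x')=\mu(x),\tag{6}$$
$$x'-x\in\Gamma_x\ \Longrightarrow\ \mu(x')=\mu(x).\tag{7}$$

Let $Z$ be the set of points of $\Omega_0$ at which $\mu$ is not locally constant. It is closed in $\Omega_0$. Suppose that $Z\ne\emptyset$. There are only countably many triples $(\Gamma_x,r_x,\mu(x))$. By Baire's theorem, there are a ball $O\subset\Omega_0$ centred at some $e\in Z$ and a dense subset $Z_0$ of $Z\cap O$ on which the triple has a constant value $(\Gamma,r,\mu_0)$.

Shrink $O$ to have diameter less than $r$, and intersect $Z_0$ with it. Then (5)–(7) hold for all $x\in Z_0$ and $x'\in O$. Approximating $e$ by points of $Z_0$ in (7), we get
$$\mu=\mu_0\quad\text{on }O\cap(e+\Gamma^\circ).$$

Fix $x_*\in Z_0$. The set $\Sigma_{x_*}-x_*$ is a finite subset of $\Gamma^\circ$. So there are $\lambda>0$ and a ball $O_1\subset O$ about $e$ such that
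$$O_1+\lambda u\subset O\cap(e+\Gamma^\circ)\quad\text{for all }u\in\Sigma_{x_*}-x_*.$$
Since $e\in Z$, some point of $O_1$ has $\mu\ne\mu_0$. By (7) at that point, $\mu\neq\mu_0$ throughout some ball $N\subset O_1$. Let $w$ be the centre of $N$.

Fix $u\in\Sigma_{x_*}-x_*$, and choose a full-dimensional simplex in $N$, with vertices $w_i$, that contains $w$ in its interior. The function $\mu$ takes different values at the ends of $[w_i,w_i+\lambda u]$. Hence $w_i+s_iu\in Z\cap O$ for some $s_i\ge0$. Choose $x_i\in Z_0$ so close to these points that $w$ is still a convex combination of the points $x_i-s_iu$.

By (5), there are $s_i'\ge0$ with
$$(x_i-s_iu-w)+(s_i+s_i')u\in\Delta(w).$$
Taking the same convex combination gives $su\in\Delta(w)$ for some $s\ge0$. Thus $s>0$ and $u\in\Delta(w)$.

This holds for every $u\in\Sigma_{x_*}-x_*$, so (6) gives $\mu(w)=\mu_0$, a contradiction. Therefore $Z=\emptyset$, and $\mu$ is constant on the convex set $\Omega_0$.

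**(c) Boundary points.** Let $x\in\Omega\setminus\Omega_0$. Since $\Sigma_x\ne\emptyset$, some $y\in Q\cap M$ has $G(x,y)<0$. By convexity, we can move $y$ slightly to a point $a\in\operatorname{ri}(Q\cap M)$ with $G(x,a)<0$. For small $\lambda>0$, the point $x'=x+\lambda(a-x)$ lies in $\Omega_0$. Step (a), applied to $\Sigma_x\cup\{a\}$, gives $\Sigma_x\subset P(x')$. Hence $\mu(x)=\mu(x')$. □

In the next theorem and in Theorem 3, $K$ may be any nonempty convex subset of $X$.

**Theorem 1.** *Let $G:K\times K\to\mathbb R$ satisfy (A) and (B). The following are equivalent:*

*(i) $\mathrm{EP}(Q)$ is solvable for every segment $Q\subset K$;*

*(ii) $\mathrm{EP}(Q)$ is solvable for every nonempty compact convex set $Q\subset K$.*

*If these hold and $G$ satisfies (C), then the solution set of $\mathrm{EP}(K)$ is nonempty and compact.*

**Proof.** Clearly (ii) implies (i). Assume (i).

*(a) Polytopes.* If $\mathrm{EP}(Q)$ had no solution on a polytope $Q$, the mapping $P$ of Lemma 3 would have nonempty values. This contradicts Lemma 2.

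*(b) Compact convex sets.* For each nonempty finite $A\subset Q$, let $x_A$ solve $\mathrm{EP}(\operatorname{co}A)$. Order the sets $A$ by inclusion. A subnet of $(x_A)$ converges to some $x\in Q$. Given $y\in Q$, we eventually have $\{x,y\}\subset A$, so that $G(x_A,\cdot)\ge0$ on $[x,y]$. By (B), $G(x,y)\ge0$.

*(c) The coercive case.* For finite $A\subset K$, the set $\operatorname{co}(C\cup A)$ is compact. By (b), the problem on it has a solution $x_A$, and (C) forces $x_A\in D$. The limit argument in (b) now gives a solution of $\mathrm{EP}(K)$. All solutions lie in $D$, and they form a closed subset of $D$ by (B). □

Combining Theorem 1 with Proposition 1 gives the main result.

**Theorem 2.** *Let $F$ and $\Phi$ satisfy (H), and let the bifunction (1) satisfy (B), (S) and (C). Then the solution set of the MGCP is nonempty and compact.*

The following criteria make the hypotheses easy to check. Write $x_t=x+t(y-x)$.

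**Proposition 2.**

*(a) Let $G$ satisfy (A) and (B). Suppose that $G(x,y)<0$ implies $G(x_t,y)<0$ for some arbitrarily small values of $t>0$. Then (S) holds.*

*(b) Let $F$ be B-pseudomonotone. Let $\Phi$ be lower semicontinuous in its second variable and monotone, that is, $\Phi(x,y)+\Phi(y,x)\le0$. If $\limsup_{t\downarrow0}\Phi(x_t,y)\le\Phi(x,y)$ for all $x,y$, then the bifunction (1) satisfies (B).*

**Proof.** (a) Suppose that a segment, identified with $[0,1]$, carries no solution. Call $x$ a *right point* if $G(x,y)<0$ for some $y>x$, and a *left point* if this holds for some $y<x$. By (A), every point has exactly one type. Clearly $0$ is a right point and $1$ is a left point.

By (B), the points just before a right point are right points, and the points just after a left point are left points. If a left point $l$ preceded a right point $r$, the infimum of the right points in $[l,r]$ could have neither type. Hence there is $m$ such that $[0,m)$ consists of right points and $(m,1]$ of left points. Whichever type $m$ has, the hypothesis fails at $x=m$.

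(b) Let $x_\alpha,x,y$ be as in (B). For $z\in[x,y]$, monotonicity gives $\sigma_{F(x_\alpha)}(z-x_\alpha)\ge\Phi(z,x_\alpha)$. Taking $z=x$ and using lower semicontinuity, we see that Definition 2 applies. Taking $z=x_t$ then gives $t\,\sigma_{F(x)}(y-x)\ge\Phi(x_t,x)$. By convexity,
$$0\le(1-t)\Phi(x_t,x)+t\Phi(x_t,y)\le t\big[(1-t)\sigma_{F(x)}(y-x)+\Phi(x_t,y)\big].$$
Divide by $t$ and let $t\downarrow0$. □

**Remark 1.** Theorem 2 contains [6, Theorem 2]. There, $\Phi$ vanishes on the diagonal and is positively homogeneous in its first variable. Thus $\Phi(x,\lambda x)=\lambda^{-1}\Phi(\lambda x,\lambda x)=0$, and (H) holds. Proposition 2(b) gives (B), and the coercivity assumption there gives (C). The continuity assumptions on polytopes imply $\limsup_{t\downarrow0}G(x_t,y)\le G(x,y)$, which gives (S) by Proposition 2(a). Taking $\Phi=0$ also recovers [4, Theorem 2].

The theorem of [7] asks only for convex strict sublevel sets in the second variable. In that generality, our method reduces its finite-dimensional semicontinuity assumption to segments.

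**Theorem 3.** *Let $G$ satisfy (B) and (C). Suppose that, for all $x,y\in K$, we have $G(x,x)\ge0$, the set $\{z\in K:G(x,z)<0\}$ is convex, and $G(\cdot,y)$ is upper semicontinuous on every segment in $K$. Then the solution set of $\mathrm{EP}(K)$ is nonempty and compact.*

**Proof.** On a polytope $Q$, put $P(x)=\{y\in Q:G(x,y)<0\}$. This mapping has convex values and no fixed point, and (B) gives (P1). A function $\mu$ as in (P2) is locally constant on each segment in $\Omega$, by upper semicontinuity. So it is constant, and (P2) holds. By Lemma 2, some $P(x)$ is empty. Steps (b) and (c) of the proof of Theorem 1 do not use (A), and they complete the proof. □

In the following examples, $\Phi=0$.

**Example 1** (the hypotheses are strictly weaker). Let $K=\mathbb R^2$. Put $\theta(x)=\pi\max\{0,1-|x_1/x_2^2-2|\}$ if $x_2>0$, and $\theta(x)=0$ otherwise. Define
$$F(x)=x+(-\cos\theta(x),\ \sin\theta(x)).$$
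The function $\theta$ vanishes outside the horn $\{x_2>0,\ x_2^2<x_1<3x_2^2\}$. Hence $F$ is continuous away from $0$ and on every line. Condition (C) holds with $C=\{0\}$ and $D$ the closed unit disc.

If $x$ lies in the horn and $G(x,0)\ge0$, then $x_2\sin\theta(x)<x_1\cos\theta(x)$. Thus $\cos\theta(x)>0$ and $\sin\theta(x)<3x_2$. It follows that $F(x_\alpha)\to F(0)$ whenever $x_\alpha\to0$ and $G(x_\alpha,0)\ge0$. This proves (B), and Proposition 2(a) gives (S).

On the other hand, $F(0)=(-1,0)$, while $F(p_s)\to(1,0)$ along $p_s=(2s^2,s)$ as $s\downarrow0$. On each compact subset of $\{y:G(0,y)<0\}$, we therefore have $G(p_s,\cdot)>0$ for small $s$. So $F$ is not B-pseudomonotone, and $G$ is neither upper semicontinuous nor transfer upper semicontinuous in its first variable. The mapping $x\mapsto\{y:G(x,y)<0\}$ has no upper semicontinuous selection with nonempty compact values near $0$. Finally, for $y=(1/2,0)$ and small $s$, both $G(p_s,y)$ and $G(y,p_s)$ are positive, so $F$ is not quasimonotone.

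**Example 2** ((S) cannot be omitted). On $K=\mathbb R_+$, let $F(0)=-1$ and $F(x)=x+1/x$ for $x>0$. A net tending to $0$ that satisfies the premise of Definition 2 is eventually zero, so $F$ is B-pseudomonotone. Conditions (B) and (C) hold, but there is no solution.

**Example 3** ((B) cannot be omitted). On $K=\mathbb R^2$, use polar coordinates $r>0$ and $0\le\vartheta<2\pi$. Put
$$\varphi=\min\{2\pi,\ \vartheta\max\{1,1/r\}\},\qquad F(x)=\max\{1,r\}(\cos\varphi,\sin\varphi),$$
and $F(0)=(1,0)$. Then $F$ is continuous on every line and is the identity outside the unit disc, so (S) and (C) hold. Since $F$ has no zero, there is no solution.

## 4. Mixed Generalized Complementarity Problems in Reflexive Banach Spaces

Now let $X$ be a reflexive Banach space $\mathbb B$ with its weak topology, and let $Y=\mathbb B^*$. Let $J$ be the duality mapping, and let $\mathcal S_\varepsilon$ be the solution set of the MGCP with $F+\varepsilon J$ in place of $F$.

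The mapping $F$ is *copositive* if there are $z^*\in F(0)$ and $\alpha\ge0$ with
$$\langle x,\varpi-z^*\rangle\ge\alpha\|x\|^2\quad\text{for all }x\in K,\ \varpi\in F(x).\tag{8}$$
It is *strongly copositive* if $\alpha>0$ is possible.

Following [6,23], the *recession set* $\mathcal R(\{\mathcal S_{\varepsilon_n}\})$ consists of the weak limits of $x_n/\|x_n\|$, where $x_n\in\mathcal S_{\varepsilon_n}$ and $\|x_n\|\to\infty$. It is *asymptotically compact* if every such weakly convergent sequence converges in norm. The recession function of [4] is
$$f^F_{\infty,z}(w)=\limsup_{t\to\infty,\ v\to w}\ t^{-1}\sigma_{F(tv)}(z-tv),$$
where $v\in K$ tends to $w$ in norm.

We obtain regularized solutions by solving on balls, as in the method of exceptional families [24].

**Theorem 4.** *Let $F$ and $\Phi$ satisfy (H), and let the bifunction (1) satisfy (B) and (S). If the MGCP has no solution, then for each $r>0$ there are $\varepsilon>0$ and $x\in\mathcal S_\varepsilon$ such that*
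$$\|x\|=r,\qquad G(x,z)\ge0\quad\text{for all }z\in K\text{ with }\|z\|\le r.$$
*If (8) holds, then $(\varepsilon+\alpha)r\le\|z^*\|$.*

**Proof.** Theorem 1 gives a solution $x$ on the weakly compact set $\{z\in K:\|z\|\le r\}$. The origin is a Slater point, so there is a Lagrange multiplier $\varepsilon\ge0$ with
$$G(x,z)+\tfrac\varepsilon2(\|z\|^2-r^2)\ge0\quad\text{for all }z\in K.$$
Proposition 1 excludes $\varepsilon=0$. Taking $z=x$ then gives $\|x\|=r$.

Replace $z$ by $x+t(z-x)$, use convexity, divide by $t$ and let $t\downarrow0$. This gives $G(x,z)+\varepsilon\sigma_{J(x)}(z-x)\ge0$ for all $z\in K$. By Proposition 1 applied to $F+\varepsilon J$, we have $x\in\mathcal S_\varepsilon$. In particular, $\langle x,\varpi\rangle=-\varepsilon r^2$ for some $\varpi\in F(x)$, and (8) gives the last assertion. □

**Corollary 1.** *Assume (H), (B) and (S). The MGCP is solvable in each of the following cases.*

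*(a) $F$ is strongly copositive.*

*(b) $F$ is copositive, and $\mathcal R(\{\mathcal S_{\varepsilon_n}\})=\emptyset$ for every positive null sequence $(\varepsilon_n)$.*

*(c) $F$ is copositive, and $\Phi$ is monotone, positively homogeneous in its first variable and lower semicontinuous in its second. Moreover, for every positive null sequence, the recession set is asymptotically compact and each of its elements $w$ admits $z\in K$ with $f^F_{\infty,z}(w)<\Phi(z,w)$.*

**Proof.** Suppose that there is no solution. Apply Theorem 4 with radii $r_n\to\infty$ to obtain $\varepsilon_n$ and $x_n$. The bound $(\varepsilon_n+\alpha)r_n\le\|z^*\|$ contradicts (a).

In the other two cases, it gives $\varepsilon_n\to0$. Along a subsequence, $w_n=x_n/r_n$ converges weakly to an element $w$ of the corresponding recession set. This contradicts (b).

In case (c), $w_n\to w$ in norm. For every $z\in K$ and all large $n$,
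$$r_n^{-1}\sigma_{F(x_n)}(z-x_n)\ge-\Phi(w_n,z)\ge\Phi(z,w_n).$$
Thus $f^F_{\infty,z}(w)\ge\Phi(z,w)$ for every $z\in K$, a contradiction. □

**Remark 2.** Part (a) contains [6, Theorem 4]. Parts (b) and (c) correspond to [6, Theorems 6 and 7]. They need less continuity, but they refer to all null sequences rather than to a single one.

The term $\Phi(z,w)$ in (c) is absent from the printed statement of [6, Theorem 7], and it cannot be dropped. On $K=\mathbb R^2_+$, take $Nx=(x_2,-x_1)$, $F(x)=(-1,0)+Nx$ and $\Phi(x,y)=-\langle y,Nx\rangle$. Then $\mathcal S_\varepsilon=\{(1/\varepsilon,0)\}$, the recession set is $\{(1,0)\}$, and $f^F_{\infty,(0,2)}(1,0)=-1$. Yet $\langle y,F(x)\rangle+\Phi(x,y)=-y_1$, so there is no solution. The extra term vanishes when $z=0$ or $\Phi=0$.

## 5. Discussion

Under (A) and (B), any failure of solvability on a compact convex set already occurs on a segment. Condition (S) is therefore the weakest possible replacement for finite-dimensional continuity that gives solvability on all nonempty compact convex subsets. Neither (B) nor (S) is claimed to be necessary for one particular problem on $K$, although Examples 2 and 3 show that neither can be deleted from Theorem 2. The proof is not constructive, and we do not know whether these hypotheses admit a convergent approximation scheme.
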